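# Model-Free Reinforcement Learning: Beating Brute Force Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The general upper and lower bounds for interactive decision making differ by the log-size of the model class. Foster, Golowich, Qian, Rakhlin and Sekhari replaced this factor by the log-size of a value function class $\mathcal Q$, for particular structures and without a converse. We prove a local-to-global theorem that holds for every model class with horizon $H$ and finite action set $\mathcal A$. Suppose that $n\ge\varepsilon^{-2}$ episodes suffice for accuracy $\varepsilon$ whenever the learner is given a list of $\Theta(nH\log|\mathcal A|)$ value functions containing the true one. Then $O(n\log|\mathcal Q|)$ episodes suffice for accuracy $O(\varepsilon)$ with no list. An analogous theorem holds for regret.

Small subproblems therefore determine the sample complexity of every class up to a factor $\log|\mathcal Q|$, and every hard class contains a subproblem on which trying the candidates one by one is nearly optimal. Under any structural assumption inherited by subclasses, a sample bound proportional to $|\mathcal Q|^{0.99}$ implies one proportional to $\log|\mathcal Q|$, at a polynomial cost in the other parameters.

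## 1 Introduction

A model-free learner is given a class $\mathcal Q$ that contains the optimal value function. It hopes to find a good policy from a number of episodes that grows only with $\log|\mathcal Q|$. Many assumptions make this possible, including low Bellman rank (Jiang et al., 2017), bilinear structure (Du et al., 2021), and coverability with completeness (Xie et al., 2023). Each comes with its own estimator and analysis.

The Decision-Estimation Coefficient (DEC) of Foster et al. (2021) gives a condition that is necessary for every model class $\mathcal M$. It is sufficient only up to a factor $\log|\mathcal M|$, which may be infinite in model-free problems. Foster et al. (2023b) obtained DEC-type upper bounds with $\log|\mathcal Q|$ in its place, but these have no matching lower bound. We ask for a condition that is both necessary and sufficient up to $\log|\mathcal Q|$, whatever else is assumed about the environment.

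There is always a baseline. Given $m$ candidate value functions, the learner can treat their greedy policies as the arms of a bandit and use $O(m/\varepsilon^2)$ episodes. We show that beating this baseline by a sufficient margin, at a single value of $m$, is the condition we are looking for.

**Contributions.**

- We prove that the sample complexity of an arbitrary model class is determined, up to a factor $\log|\mathcal Q|$ and a constant in the accuracy, by its subproblems with few value functions (Theorem 2.1). Theorem 2.2 is the counterpart for regret. Neither result needs convexity, completeness, or the Markov property.
- We deduce that the dependence on the number of value functions is essentially linear up to a critical size and at most logarithmic after it. In particular, sublinear and polylogarithmic guarantees improve automatically to logarithmic ones (Corollary 2.3).
- For assumptions that are also closed under mixing independent problems, we show that the factor $\log|\mathcal Q|$ appears in the lower bound as well (Theorem 2.3).

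Section 3 shows that the list length is optimal up to a logarithm, and that neither the DEC nor its optimistic variant gives such a characterization. Proofs are in the appendices.

### 1.1 Problem Setting

In each episode, for $h=1,\dots,H$, the learner sees an observation and chooses an action from a finite set $\mathcal A$ with $|\mathcal A|\ge2$. It then sees a final observation, which includes a return $r\in[0,1]$. A *model* $M$ specifies the law of each observation given the earlier part of the episode. The same model governs all episodes. Observations lie in arbitrary standard Borel spaces.

This protocol includes MDPs and partially observed MDPs. With $H=1$ it is the framework of Foster et al. (2021) for a finite decision space.

A policy may be randomized and may depend on the history within the episode. Let $f^M(\pi)$ be its expected return, and let $v^M=\sup_\pi f^M(\pi)$. The learner knows a class $\mathcal M$ that contains the true model.

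**Assumption 1.1.** We have $\mathcal M=\bigcup_{Q\in\mathcal Q}\mathcal M_Q$ for a known finite set $\mathcal Q$ of size $N\ge2$ and known classes $\mathcal M_Q$.

The main example is value function realizability, where $\mathcal M_Q$ consists of the MDPs in $\mathcal M$ whose optimal $Q$-function is $Q$. Any further structural assumption is encoded in $\mathcal M$. We use this language throughout, but the index $Q$ could equally be an optimal policy, a feature map, or a cell in a cover of an infinite value class. Each $\mathcal M_Q$ may be infinite and non-convex.

For $\varepsilon\in(0,1)$, the *sample complexity* $\mathsf T(\mathcal M,\varepsilon)$ is the least number of episodes after which some algorithm outputs a policy $\hat\pi$ with
$$\sup_{M\in\mathcal M}\mathbb E\big[v^M-f^M(\hat\pi)\big]\le\varepsilon .$$
We set it to zero for $\varepsilon\ge1$. The *minimax regret* is
$$\mathsf{Reg}(\mathcal M,T)=\inf_{\mathrm{Alg}}\sup_{M\in\mathcal M}\mathbb E\sum_{i=1}^T(v^M-r^i).$$

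A *list* is a nonempty set $S\subseteq\mathcal Q$. It defines the subproblem $\mathcal M_S=\bigcup_{Q\in S}\mathcal M_Q$, in which all actions and observations remain available. We write
$$\mathsf T_m(\varepsilon)=\max_{|S|\le m}\mathsf T(\mathcal M_S,\varepsilon).$$

**Additional notation.** Logarithms are natural, and $\lesssim$ hides universal constants. We set
$$b=H\log|\mathcal A|,$$
which is the log-number of action sequences in one episode.

### 1.2 Background: The DEC and the Estimation Gap

The DEC with squared Hellinger distance $D_{\mathsf H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is
$$\mathsf{dec}_\gamma(\mathcal M)=\sup_{\overline M}\inf_p\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[v^M-f^M(\pi)-\gamma D_{\mathsf H}^2\big(\overline M(\pi),M(\pi)\big)\Big].$$
Here $M(\pi)$ is the law of an episode and $\overline M$ is a reference model. The DEC yields regret $\lesssim\mathsf{dec}_\gamma(\mathcal M)\,T+\gamma\log|\mathcal M|$. Its localized and constrained variants yield lower bounds that lack the factor $\log|\mathcal M|$ (Foster et al., 2021, 2023a).

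Building on Zhang (2022), Foster et al. (2023b) introduced the optimistic DEC,
$$\mathsf{o\text{-}dec}_\gamma^D(\mathcal M)=\sup_{\mu\in\Delta(\mathcal Q)}\inf_p\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p,\,Q\sim\mu}\Big[v^Q-f^M(\pi)-\gamma D^\pi(Q\,\|\,M)\Big],$$
where $v^Q$ is the optimal value predicted by $Q$. They take $D$ to be the squared average Bellman error or, under completeness, the average squared Bellman error. The resulting estimation cost depends on $\log|\mathcal Q|$.

**The remaining gap.** For convex model classes, Chen et al. (2024) close the gap between upper and lower bounds up to polynomial factors. Classes of MDPs are rarely convex, and Liu et al. (2025b) describe the general gap as largely unsolved.

## 2 From Short Lists to Large Classes

Since $\mathcal M_S\subseteq\mathcal M$, every subproblem gives a lower bound. We now show how to turn algorithms for the subproblems into an algorithm for the whole class.

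### 2.1 List Sampling

The difficulty is that a short list drawn from a large class almost never contains the true value function, so the algorithm for that list has no guarantee. We run it anyway. We then ask, for each $Q\in\mathcal Q$, whether the actions just taken would have been much less likely had $Q$ been on the list. If so, we say that $Q$ *objects*.

If the true value function does not object, the run inherits the guarantee of a run on a valid list. If it does object, we have learned something, because objections are rare. Indeed, the actions of $t$ episodes carry at most $bt$ nats about the list, and hence at most $bt/m$ nats about each of its $m$ entries.

Formally, fix $m$ and $t$, and an algorithm $\mathrm{Alg}_S$ for each list with $|S|\le m$. A *run* ends after at most $t$ episodes, according to a stopping rule that depends only on what has been observed and is the same for all $S$. Its *transcript* $\tau$ is its sequence of observations and actions.

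Let $q_S(\tau)$ be the probability, over the internal randomness of $\mathrm{Alg}_S$, that it responds to the observations in $\tau$ with the actions in $\tau$. The learner can evaluate $q_S(\tau)$ without knowing the model.

> **Algorithm 1: List Sampling**
>
> **Parameters:** list length $m$, run length $t$, number of runs $K$, algorithms $(\mathrm{Alg}_S)$.
>
> Set $\rho=m/(7bt)$ and $w^1(Q)=1$ for all $Q\in\mathcal Q$. For $k=1,\dots,K$:
>
> 1. Let $\mu^k\propto w^k$. Draw $m$ independent samples from $\mu^k$, and let $S^k$ be the set they form.
> 2. Run $\mathrm{Alg}_{S^k}$ in the environment and record its transcript $\tau^k$.
> 3. For each $Q\in\mathcal Q$, compute
> $$q^k_Q=\mathbb E_{Q_2,\dots,Q_m\sim\mu^k}\big[q_{\{Q,Q_2,\dots,Q_m\}}(\tau^k)\big],\qquad \bar q^k=\mathbb E_{Q\sim\mu^k}\big[q^k_Q\big].$$
> 4. Let $O^k=\{Q:q^k_Q<\bar q^k/2\}$ be the set of objectors. Obtain $w^{k+1}$ by multiplying their weights by $\rho$.

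For a fixed model, let $P_S$ be the law of the transcript of $\mathrm{Alg}_S$.

**Proposition 2.1.** *Suppose $\rho\ge256$. For every model and every $Q\in\mathcal Q$, Algorithm 1 has the following properties.*

1. *For every $k$ and every measurable $Z\ge0$,*
$$\mathbb E\big[Z(\tau^k)\,\mathbf 1\{Q\notin O^k\}\ \big|\ \text{runs }1,\dots,k-1\big]\le2\max_{S\ni Q,\ |S|\le m}\mathbb E_{P_S}[Z].$$
2. *The probability that $Q$ objects in at least $K/4$ runs is at most $N\rho^{-K/8}$.*

### 2.2 Main Results

**Theorem 2.1.** *Let $n\ge\varepsilon^{-2}$ and $m$ be integers with $4000\,bn\le m\le|\mathcal Q|$. If $\mathsf T_m(\varepsilon)\le n$, then*
$$\mathsf T(\mathcal M,7\varepsilon)\ \lesssim\ n\cdot\frac{\log|\mathcal Q|}{\log\big(m/(bn)\big)} .$$

To state this as a characterization, define the *critical sample size*
$$n_\star(\varepsilon)=\min\big\{n\in\mathbb N:\ n\ge\varepsilon^{-2},\ \ \mathsf T_{\lceil4000\,bn\rceil}(\varepsilon)\le n\big\}.$$

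**Corollary 2.1.** *For every class satisfying Assumption 1.1,*
$$n_\star(\varepsilon)\le\max\big\{\mathsf T(\mathcal M,\varepsilon),\lceil\varepsilon^{-2}\rceil\big\}
\qquad\text{and}\qquad
\mathsf T(\mathcal M,7\varepsilon)\lesssim n_\star(\varepsilon)\log|\mathcal Q| .$$

For each integer $n$ with $\varepsilon^{-2}\le n<n_\star(\varepsilon)$, some list of at most $\lceil4000\,bn\rceil$ value functions requires more than $n$ episodes. At constant accuracy, brute force solves that list with $O(bn)$ episodes, so it is optimal there up to a factor $O(b)$. Corollary 2.1 says that such lists account for all of the sample complexity, apart from a factor $\log|\mathcal Q|$.

Taking $H=1$ and indexing models by their optimal decisions gives a characterization up to $\log|\Pi|$ for every model class with a finite decision space $\Pi$.

**Regret.** Define the *local regret*
$$\mathsf{Reg}^{\mathrm{loc}}(t)=\max_{|S|\le\lceil2000\,bt\rceil}\mathsf{Reg}(\mathcal M_S,t).$$
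A run to which the true value function objects may have linear regret. We therefore stop a run when its returns fall too far below an estimate of $v^M$. The estimate is the median outcome of the preceding, shorter runs.

**Theorem 2.2.** *Let $L=\log(e|\mathcal Q|T)$ and suppose $T\ge L$. Then*
$$\mathsf{Reg}^{\mathrm{loc}}(T)\ \le\ \mathsf{Reg}(\mathcal M,T)\ \lesssim\ L\sum_{\substack{t=1,2,4,\dots\\ t\le T/L}}\Big(\mathsf{Reg}^{\mathrm{loc}}(t)+\sqrt t\Big).$$

The upper bound preserves rates, and it has the familiar form of a decision term plus an estimation term.

**Corollary 2.2.** *In the setting of Theorem 2.2:*

1. *If $\mathsf{Reg}^{\mathrm{loc}}(t)\le\kappa t+\gamma$ for all $t\le T$, with $\kappa\ge0$ and $\gamma>0$, then*
$$\mathsf{Reg}(\mathcal M,T)\lesssim(\kappa+\gamma^{-1})\,T+\gamma L\log(2T).$$
2. *If $\mathsf{Reg}^{\mathrm{loc}}(t)\le Dt^\beta$ for all $t\le T$, with $D\ge1$ and $\beta\in[1/2,1]$, then*
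$$\mathsf{Reg}(\mathcal M,T)\lesssim DL^{1-\beta}T^\beta .$$

### 2.3 Application to Model-Free Reinforcement Learning

Assumptions such as low Bellman rank, bilinear structure, and coverability continue to hold when incorrect value functions are deleted from $\mathcal Q$. A guarantee proved under an assumption of this kind applies to every list, with $|S|$ in place of $|\mathcal Q|$. Theorem 2.1 then improves the guarantee without any further use of the assumption.

**Corollary 2.3.** *Let $D\ge\varepsilon^{-2}$.*

1. *If $\mathsf T_m(\varepsilon)\le Dm^{1-\alpha}$ for all $m$, where $\alpha\in(0,1]$, then*
$$\mathsf T(\mathcal M,7\varepsilon)\lesssim(8000\,bD)^{1/\alpha}\log|\mathcal Q| .$$
2. *If $\mathsf T_m(\varepsilon)\le D\log^p(em)$ for all $m$, where $p\ge1$, then for a constant $C_p$ depending only on $p$,*
$$\mathsf T(\mathcal M,7\varepsilon)\le C_p\,D\log^{p-1}(2+bD)\,\log|\mathcal Q| .$$

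For such assumptions, three apparently different goals are therefore equivalent. One may ask for sample complexity proportional to $|\mathcal Q|^{0.99}$, to a fixed power of $\log|\mathcal Q|$, or to $\log|\mathcal Q|$ itself, in each case with a coefficient polynomial in the other parameters.

### 2.4 Matching Bounds under Mixing

For some assumptions the remaining factor $\log|\mathcal Q|$ is also necessary. Fix $H$ and $\mathcal A$. A *problem* is a pair $(\mathcal M,\mathcal Q)$, where $\mathcal M$ is a class of MDPs on common finite state and reward sets whose optimal value functions lie in $\mathcal Q$. We consider two closure properties of a collection $\mathcal P$ of problems.

- **Restriction.** If $(\mathcal M,\mathcal Q)\in\mathcal P$, then $(\mathcal M_S,S)\in\mathcal P$ for every list $S$.
- **Mixing.** If $(\mathcal M,\mathcal Q)\in\mathcal P$, then $(\mathcal M^k,\mathcal Q^k)\in\mathcal P$ for every $k$. The model $(M_1,\dots,M_k)$ starts each episode by drawing a uniform $j\in\{1,\dots,k\}$, keeps $j$ as part of the state, and runs $M_j$.

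One example is realizability with coverability at most $C$, meaning $\sum_{s,a}\sup_\pi\Pr^\pi(s_h=s,a_h=a)\le C$ for all $h$. This sum does not involve $\mathcal Q$, and mixing averages it.

Let $\mathsf T_{\mathcal P}(N,\varepsilon)$ be the largest sample complexity of a problem in $\mathcal P$ with $|\mathcal Q|\le N$.

**Theorem 2.3.** *Let $\mathcal P$ be closed under restriction and mixing. Set $n=\max\{\mathsf T_{\mathcal P}(m,\varepsilon),\lceil\varepsilon^{-2}\rceil\}$ and suppose $m\ge(4000\,bn)^2$. Then for all $N\ge m$,*
$$\mathsf T_{\mathcal P}(N,7\varepsilon)\lesssim\frac{n}{\log m}\,\log N
\qquad\text{and}\qquad
\mathsf T_{\mathcal P}(N,\varepsilon/2)\ge\frac{\mathsf T_{\mathcal P}(m,\varepsilon)-\log(2/\varepsilon)}{4\log m}\,\log N .$$

Whenever $\mathsf T_{\mathcal P}(m,\varepsilon)\ge\varepsilon^{-2}$, the two right-hand sides agree up to a constant. Up to constants in the accuracy, the sample complexity is then $\log N$ times a coefficient that can be read off at one class size.

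## 3 Understanding the Role of Lists

### 3.1 Can the DEC Replace the Critical Sample Size?

The quantity $n_\star$ is defined through problems lasting many episodes, whereas the DEC concerns one episode. The following example shows that neither coefficient from Section 1.2 can take its place.

**Proposition 3.1.** *For $N=2^\ell\ge4$ and $d\ge\ell$, there is a class $\mathcal M$ of MDPs with $H=2$, $|\mathcal A|=N+1$ and $|\mathcal Q|=N$ such that:*

1. *$\min\{N/4-1,\ d-\ell-2\}\le\mathsf T(\mathcal M,1/2)\le\min\{N,\ d+2\}$.*
2. *$\mathsf{dec}_\gamma(\mathcal M)\le4/\gamma$ for all $\gamma>0$.*
3. *$\mathsf{o\text{-}dec}^D_\gamma(\mathcal M)\ge1/2$ for all $\gamma\le N/8$ and both Bellman error divergences.*

For $d\approx\sqrt N$, the sample complexity is of order $\sqrt N$. The DEC suggests a constant, while the optimistic DEC suggests $N$.

### 3.2 How Long Must the Lists Be?

The requirement $m\gtrsim bn$ cannot be relaxed by more than a logarithmic factor.

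**Proposition 3.2.** *For all integers $n,k\ge2$ and $m=kn$, there is a class with $|\mathcal Q|=m^2$ and $m=bn/(2\log m)$ such that $\mathsf T_m(\varepsilon)\le n$ for every $\varepsilon$, but $\mathsf T(\mathcal M,1/2)\ge mn/4$.*

### 3.3 A Universal Form of Posterior Sampling

Foster et al. (2023b) asked whether posterior sampling is a universal way to explore. They showed that it is not when one draws a single hypothesis and acts greedily for it. Algorithm 1 gives a sense in which sampling is universal. It draws $\Theta(bn_\star)$ hypotheses from a multiplicative-weights distribution and explores as if the truth were among them. By Corollary 2.1, this is optimal up to $\log|\mathcal Q|$ for every class, subject to the constant in the accuracy and the $\varepsilon^{-2}$ floor.

These results are statistical. Step 3 of Algorithm 1 need not be computationally efficient, and we do not give a single-episode formula for $n_\star$.

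## A Additional Related Work

**Removing the model class from the estimation term.** Foster et al. (2022) obtain an estimation term $\log|\Pi|$ by convexifying the model class. Liu et al. (2025a) and Chen and Rakhlin (2025) convexify within groups of models and pay the log-number of groups. Appel and Kosoy (2025) study a related robust setting. These coefficients describe environments that may change between episodes, and they can overstate the difficulty of a fixed environment. Liu et al. (2025b) give a model-free upper bound through a coefficient that refines the optimistic DEC. Our reduction does not convexify, so its lower bound concerns the original class.

**Combinatorial characterizations.** Hegedűs (1995) and Amin et al. (2011) characterize query learning and structured bandits up to logarithms of the class size. There, a hypothesis determines the mean response to every query. Here it may leave almost all of the environment unspecified. Brukhim et al. (2025) rule out dimensions of finite character for bandits. Their witnesses restrict the set of arms, while our subproblems keep every action, so the results do not conflict. Li et al. (2026) find both linear and logarithmic regimes in the class size for policy classes of bounded spanning capacity.

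**Techniques.** Solving a random subproblem and increasing the weights of its violators is the method of Clarkson (1995) for linear programming. We define violators by a likelihood ratio, and replace his bound on the size of a basis by a bound on the information in the learner's actions. That bound is the standard direct-sum inequality for mutual information (see Bar-Yossef et al., 2004). Drucker (2015) uses it in a closely related way, to show that a compressive map is insensitive to a typical planted input. Exploring with several sampled models appears in Asmuth et al. (2009).

## B Technical Tools

**Lemma B.1.** *Given $K$ policies, $O(K/\varepsilon^2)$ episodes suffice to select one whose expected suboptimality relative to the best of them is at most $\varepsilon$.*

**Proof.** For $K$ stochastic arms with rewards in $[0,1]$, the MOSS algorithm has expected regret $O(\sqrt{Kn})$ over $n\ge K$ rounds (Audibert and Bubeck, 2009). Return the arm played in a uniformly random round. ∎

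For the next lemma, fix a model and a distribution $\mu$ on $\mathcal Q$ with full support. Draw $Q_1,\dots,Q_m$ independently from $\mu$, let $S=\{Q_1,\dots,Q_m\}$, and draw $\tau\sim P_S$. Let $\overline P$ be the law of $\tau$, and let $P_Q$ be its law given $Q_1=Q$. Define $q_Q(\tau)$, $\bar q(\tau)$ and $O(\tau)$ as in Algorithm 1.

**Lemma B.2.** *We have $dP_Q/d\overline P=q_Q/\bar q$, and*
$$\mathbb E_{\tau\sim\overline P}\big[\mu(O(\tau))\big]\le\frac{7bt}{m}.$$

**Proof.** Let $P_0$ be the law of the transcript under independent uniform actions, with the same model and stopping rule. Let $h(\tau)\le tH$ be the number of actions in $\tau$. The observation kernels are the same under $P_S$ and $P_0$, so
$$\frac{dP_S}{dP_0}(\tau)=|\mathcal A|^{h(\tau)}q_S(\tau)\le e^{bt}.$$
Averaging over $S$, with and without conditioning on $Q_1=Q$, gives the first claim. Absolute continuity holds because $\overline P\ge\mu(Q)P_Q$.

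The same display gives
$$I(Q_1,\dots,Q_m;\tau)\le\mathbb E_S\,\mathrm{KL}(P_S\,\|\,P_0)\le bt .$$
Since the $Q_i$ are independent, $\sum_iI(Q_i;\tau)\le I(Q_1,\dots,Q_m;\tau)$. The $m$ terms are equal by symmetry. Hence
$$\mathbb E_{Q\sim\mu}\,\mathrm{KL}(P_Q\,\|\,\overline P)=I(Q_1;\tau)\le bt/m .$$

Let $\varphi(x)=x\log x-x+1$. This function is nonnegative and decreases on $[0,1]$, with $\varphi(1/2)=(1-\log2)/2>1/7$. Therefore
$$\mathrm{KL}(P_Q\,\|\,\overline P)=\mathbb E_{\overline P}\big[\varphi(q_Q/\bar q)\big]\ge\tfrac17\,\overline P\big(Q\in O(\tau)\big).$$
Averaging over $Q\sim\mu$ proves the second claim. ∎

## C Proofs from Sections 2 and 3

### C.1 Proofs from Section 2

**Proof of Proposition 2.1.** Condition on the first $k-1$ runs and apply Lemma B.2 with $\mu=\mu^k$. The transcript $\tau^k$ has law $\overline P$. On the event $Q\notin O^k$ we have $dP_Q/d\overline P\ge1/2$, so
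$$\mathbb E_{\overline P}\big[Z\,\mathbf 1\{Q\notin O^k\}\big]\le2\,\mathbb E_{P_Q}[Z].$$
The law $P_Q$ is a mixture of laws $P_S$ with $Q\in S$. This proves part 1.

For part 2, let $W^k$ be the total weight before run $k$. Then
$$W^{k+1}=W^k\big(1+(\rho-1)\mu^k(O^k)\big).$$
By Lemma B.2, the conditional mean of $\mu^k(O^k)$ is at most $1/\rho$. Hence $\mathbb EW^{K+1}\le N2^K$.

If $Q$ objects in $X$ runs, then $\rho^X=w^{K+1}(Q)\le W^{K+1}$. Markov's inequality and $2\le\rho^{1/8}$ give
$$\Pr(X\ge K/4)\le N2^K\rho^{-K/4}\le N\rho^{-K/8}.\qquad∎$$

**Proof of Theorem 2.1.** For each list with $|S|\le m$, let $\mathrm{Alg}_S$ do the following. It runs an $n$-episode algorithm that has expected suboptimality at most $\varepsilon$ on $\mathcal M_S$, and obtains a policy $\hat\pi$. It then executes $\hat\pi$ for $n$ more episodes.

Run Algorithm 1 with
$$t=2n,\qquad\rho=\frac m{14\,bn}\ge256,\qquad K=\Big\lceil\frac{8\log(N/\varepsilon)}{\log\rho}\Big\rceil .$$
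This produces policies $\hat\pi^1,\dots,\hat\pi^K$. Select among them using Lemma B.1.

Fix the true model $M$ and an index $Q^\star$ with $M\in\mathcal M_{Q^\star}$. In a run, let $\bar r$ be the average of the last $n$ returns, and let
$$Z=(v^M-\bar r)_+ .$$
This is a function of the transcript, although $\hat\pi$ need not be. Whatever list is used,
$$\mathbb E\,|\bar r-f^M(\hat\pi)|\le\frac1{2\sqrt n}\le\frac\varepsilon2 .$$
If $Q^\star\in S$, then $M\in\mathcal M_S$, and so $\mathbb E_{P_S}[Z]\le3\varepsilon/2$.

Write $\Delta_k=v^M-f^M(\hat\pi^k)\in[0,1]$. We have $\Delta_k\le Z(\tau^k)+|\bar r^k-f^M(\hat\pi^k)|$. Part 1 of Proposition 2.1 therefore gives
$$\mathbb E\big[\Delta_k\mathbf 1\{Q^\star\notin O^k\}\big]\le3\varepsilon+\frac\varepsilon2=\frac{7\varepsilon}2 .$$
By part 2, with probability at least $1-\varepsilon$ there are more than $3K/4$ runs in which $Q^\star$ does not object. On that event,
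$$\min_k\Delta_k\le\frac4{3K}\sum_{k=1}^K\Delta_k\mathbf 1\{Q^\star\notin O^k\}.$$
Thus $\mathbb E\min_k\Delta_k\le14\varepsilon/3+\varepsilon$. The final selection adds at most $\varepsilon$, for a total below $7\varepsilon$.

The number of episodes is $2nK+O(K/\varepsilon^2)=O(nK)$. Both $1/\varepsilon$ and $\rho$ are at most $m\le N$, so $K\lesssim\log N/\log\rho$. Finally, $m/(bn)=14\rho\le\rho^2$, which gives the stated bound. ∎

**Proof of Corollary 2.1.** The first inequality holds because $\mathsf T_m(\varepsilon)\le\mathsf T(\mathcal M,\varepsilon)$ for all $m$.

For the second, suppose $n_\star$ is finite and let $m=\lceil4000\,bn_\star\rceil$. If $m\le N$, apply Theorem 2.1. Otherwise $\mathcal Q$ is itself a list of size at most $m$, so $\mathsf T(\mathcal M,\varepsilon)\le n_\star$. ∎

**Proof of Theorem 2.2.** The lower bound follows from $\mathcal M_S\subseteq\mathcal M$.

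For the upper bound, put $a(t)=\mathsf{Reg}^{\mathrm{loc}}(t)+\sqrt t$ and $K=\lceil50L\rceil$. Every episode has nonnegative conditional expected regret, so $a$ is nondecreasing. Fix $M\in\mathcal M_{Q^\star}$ and write $v=v^M$.

*The algorithm.* It proceeds in stages $t=1,2,4,\dots$ and is cut off after $T$ episodes. Each stage has a target $u\in[0,1]$, with $u=0$ in the first stage.

Stage $t$ runs Algorithm 1 afresh, with $K$ runs and $m=\lceil2000\,bt\rceil$. Thus $\rho\ge256$. For $\mathrm{Alg}_S$ we take a $t$-episode algorithm whose expected regret on $\mathcal M_S$ is at most $a(t)$. A run stops after its $j$th episode if $j=t$ or
$$\sum_{i\le j}(u-r^i)>150\,a(t).$$
The *score* of a run is its average return if it lasts $t$ episodes, and zero otherwise. The next target is a median of the $K$ scores.

Call the target of stage $t$ *accurate* if $t|u-v|\le100\,a(t)$. The first target is accurate. Call a run *good* if it lasts $t$ episodes and its score is within $50\,a(t)/t$ of $v$. We analyze the stages without the cutoff at $T$, and restore it at the end.

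*One run on a valid list.* Suppose the target is accurate and $Q^\star\in S$. Consider $\mathrm{Alg}_S$ without early stopping. Write $v-r^i=\delta_i+\xi_i$, where $\delta_i\ge0$ is the conditional mean given the earlier episodes.

By Markov's inequality, $\sum_i\delta_i\le40\,a(t)$ except with probability $1/40$. The $\xi_i$ are martingale differences with conditional variance at most $1/4$. By Kolmogorov's maximal inequality, all their partial sums have absolute value at most $4\sqrt t$, except with probability $1/64$.

When both bounds hold, every partial sum of $v-r^i$ has absolute value at most $44\,a(t)$. Every partial sum of $u-r^i$ is then at most $144\,a(t)$, so the run is not stopped early and is good. Hence
$$P_S(\text{the run is not good})\le1/20 .$$

*One stage.* Condition on the history before a stage with an accurate target. By part 1 of Proposition 2.1, each run has conditional probability at most $1/10$ of failing to be good while $Q^\star$ does not object. By the Azuma–Hoeffding inequality, fewer than $K/4$ runs are of this kind, except with probability
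$$\exp\big(-2K(0.15)^2\big)\le e^{-K/25}.$$
By part 2, $Q^\star$ objects in fewer than $K/4$ runs, except with probability $N2^{-K}$.

So more than half of the runs are good, except with probability $(N+1)e^{-K/25}\le T^{-2}$. In that case the stage uses at least $Kt/2$ episodes, and its median $u'$ satisfies
$$2t\,|u'-v|\le100\,a(t)\le100\,a(2t).$$
The next target is therefore accurate.

*All stages.* Let $t_{\max}$ be the first stage with $Kt_{\max}/2\ge T$. Then
$$t_{\max}\le\max\{1,4T/K\}\le T/L,$$
and there are at most $T$ stages up to $t_{\max}$. With probability at least $1-1/T$, all these stages have accurate targets and a majority of good runs. They then contain the first $T$ episodes.

Under an accurate target, the stopping rule ensures that every initial segment of every run satisfies
$$\sum_{i\le j}(v-r^i)\le150\,a(t)+1+t|u-v|\le251\,a(t).$$
On the exceptional event, the realized regret is at most $T$. The expected regret is therefore at most
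$$251K\sum_{t\le t_{\max}}a(t)+1,$$
where the sum is over powers of two. ∎

**Proof of Corollary 2.2.** For part 1, use $\sqrt t\le t/\gamma+\gamma$. The powers of two up to $T/L$ sum to at most $2T/L$, and there are $O(\log(2T))$ of them.

For part 2, each summand is at most $2Dt^\beta$. The resulting geometric sum is $O(D(T/L)^\beta)$. ∎

**Proof of Corollary 2.3.** For part 1, take $m=\lceil(8000\,bD)^{1/\alpha}\rceil$ and $n=\lceil Dm^{1-\alpha}\rceil$. Then
$$\varepsilon^{-2}\le n\le2Dm^{1-\alpha}\le\frac m{4000\,b}.$$
If $m\le N$, apply Theorem 2.1. Otherwise $\mathsf T(\mathcal M,\varepsilon)=\mathsf T_m(\varepsilon)\le n$.

For part 2, let $c_p=\sup_{x\ge1}x^{-1/4}\log^p(ex)$. Take
$$m=\lceil(8000\,c_pbD)^2\rceil,\qquad n=\lceil D\log^p(em)\rceil .$$
Then $n\le2c_pDm^{1/4}$, so $m/(bn)\ge4000\,m^{1/4}$. If $m\le N$, Theorem 2.1 gives the bound $O(D\log^{p-1}(em)\log N)$. If $m>N$, the hypothesis gives $\mathsf T(\mathcal M,\varepsilon)\le D\log^p(eN)$, which is also $O(D\log^{p-1}(em)\log N)$. Finally, $\log(em)$ is at most a constant depending on $p$ times $\log(2+bD)$. ∎

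**Proof of Theorem 2.3.** *Upper bound.* Take a problem in $\mathcal P$ with $|\mathcal Q|\le N$. Closure under restriction gives $\mathsf T_m(\varepsilon)\le n$. This already suffices if $|\mathcal Q|\le m$. Otherwise apply Theorem 2.1, noting that $m/(bn)\ge\sqrt m$.

*Lower bound.* We show that for every problem and every $k$,
$$\mathsf T(\mathcal M,\varepsilon)\le\frac2k\,\mathsf T(\mathcal M^k,\varepsilon/2)+\log(2/\varepsilon).\tag{1}$$
Let $\mathrm{Alg}$ learn $\mathcal M^k$ to accuracy $\varepsilon/2$ with $s=\mathsf T(\mathcal M^k,\varepsilon/2)$ episodes. Let $\nu$ be a finitely supported prior on $\mathcal M$.

To learn an unknown $M\sim\nu$, place it in a uniformly random coordinate $J$ and fill the other coordinates with independent draws from $\nu$. Run $\mathrm{Alg}$, using a real episode when coordinate $J$ is drawn and simulating the others. Output the policy that $\mathrm{Alg}$ returns for coordinate $J$.

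The $k$ models and the whole execution are jointly independent of $J$. Suboptimality in the mixture is the average of the suboptimalities in its coordinates. So the output has expected suboptimality at most $\varepsilon/2$.

The number $Y$ of real episodes is binomial with mean $s/k$. Hence $\mathbb Ee^Y\le e^{2s/k}$, and
$$\Pr\big(Y>2s/k+\log(2/\varepsilon)\big)\le\varepsilon/2 .$$
Giving up when this budget would be exceeded leaves Bayes risk at most $\varepsilon$.

For a fixed budget there are finitely many deterministic algorithms with deterministic output policies, because the state, reward and action sets are finite. The minimax theorem thus gives one randomized algorithm with risk at most $\varepsilon$ on all of $\mathcal M$. This proves (1).

By Lemma B.1, $\mathsf T_{\mathcal P}(m,\varepsilon)$ is finite, so some problem attains it. Apply (1) to that problem with
$$k=\Big\lfloor\frac{\log N}{\log m}\Big\rfloor\ge\frac{\log N}{2\log m}.$$
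Its mixture belongs to $\mathcal P$ and has at most $m^k\le N$ value functions. ∎

### C.2 Proofs from Section 3

**Proof of Proposition 3.1.** Models are indexed by $y\in\mathbb F_2^d$. The first $\ell$ bits of $y$ encode an index $i(y)\in\{1,\dots,N\}$. There is one initial state, with the following actions.

- Action $a\in\{1,\dots,N\}$ pays $\mathbf 1\{a=i(y)\}$ and leads to a fixed state.
- Action $0$ pays nothing and leads to the state $(x,\langle x,y\rangle)$, where $x$ is uniform in $\mathbb F_2^d$.

The second step pays nothing. The optimal value functions are $Q^i$ for $1\le i\le N$, where $Q^i_1(a)=\mathbf 1\{a=i\}$ and $Q^i_2=0$.

*Part 1.* Trying every paying action takes $N$ episodes. Alternatively, $d+2$ uses of action $0$ determine $y$ with probability at least $3/4$.

For the lower bound, let $y$ be uniform and consider an $n$-episode algorithm. Draw in advance the $n$ vectors $x$ that action $0$ might reveal. Their projections onto the last $d-\ell$ coordinates are linearly independent, except with probability at most $2^{n+\ell-d}$. When they are independent, the labels $\langle x,y\rangle$ are uniform and independent of $i(y)$. The learner can then only test $n$ indices and guess one more. Its expected final return is thus at most
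$$\frac{n+1}N+2^{n+\ell-d}.$$
For this to reach $1/2$, one of the two terms must reach $1/4$.

*Part 2.* The claim is trivial for $\gamma<4$. Under action $0$, any two distinct models are at Hellinger distance $1$. Given $\overline M$, at most one model $y_0$ is therefore at distance less than $1/2$ from it under that action. If there is none, choose $y_0$ arbitrarily.

Play action $0$ with probability $4/\gamma$, and action $i(y_0)$ otherwise. The objective is at most $4/\gamma$ for $y_0$. For every other model it is at most $1-\gamma\cdot(4/\gamma)\cdot(1/4)=0$.

*Part 3.* Let $\mu$ be uniform on $\mathcal Q$. Given $p$, choose $y$ so that the first action equals $i(y)$ with probability at most $1/N$. The Bellman error of $Q^i$ at first action $a$ is $\mathbf 1\{a=i\}-\mathbf 1\{a=i(y)\}$, and it is zero at the second step. So the expected squared Bellman error is at most $2/N$. By Jensen's inequality, the same bound holds for the squared average error. The objective is at least
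$$1-\frac1N-\frac{2\gamma}N\ge\frac12 .\qquad∎$$

**Proof of Proposition 3.2.** Let $N=m^2$, $H=1$ and $\mathcal A=\{1,\dots,N\}^k$. Then $b=2k\log m$, so $m=bn/(2\log m)$.

There is one model for each $i\in\{1,\dots,N\}$. Action $(i_1,\dots,i_k)$ has return $\mathbf 1\{i_1=i\}$. The final observation reveals $i$ if $i\in\{i_1,\dots,i_k\}$, and reveals nothing else.

A list of at most $m=kn$ indices can be tested completely in $n$ episodes. For the whole class, let $i$ be uniform. An algorithm with $s$ episodes tests at most $sk$ indices, so its expected final return is at most $(sk+1)/N$. Accuracy $1/2$ therefore requires
$$s\ge\frac{m^2/2-1}k\ge\frac{mn}4 .\qquad∎$$
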